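\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Lem}{Lemma}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title[Extremal dependence with missing data]{Extremal dependence with missing data: minimax rates for general tail functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A heavy-tailed response is recorded together with $p$ covariates, each observed with a probability that vanishes as a power of the response. We determine how much of the limiting joint law of the covariates, given an extreme response, can be learned from an $\alpha$-mixing sample of size $n$ without a structural model. For the mean of any continuous function on a compact state space, an explicit formula gives the minimax risk up to a power of $p$. It depends only on how well the function is approximated by sums of functions of few covariates. For functions of the number of simultaneous exceedances, the risk is found up to constants, uniformly over the function and over $p$ up to a power of $n$. The estimator splits the function into layers and gives each layer its own threshold. For the probability that some covariate is extreme, the rate changes near $p=\sqrt{\log n}$ and near $p=\log^2 n$. Beyond the second point it no longer depends on the dimension, and the probability of at least $k\le p/2$ simultaneous extremes can be estimated consistently if and only if $k=o(\log n)$.
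\end{abstract}

\maketitle

\section{Introduction}

Measuring devices tend to fail during the events that matter most. Girard and Pakzad \cite{GP} proposed a simple description of this situation. A heavy-tailed response $Y$ is always recorded, each of the $p$ covariates $X^{(1)},\dots,X^{(p)}$ is recorded with a probability decaying like a power of $Y$, and the series is $\alpha$-mixing. They studied a version of Extreme Partial Least Squares (EPLS, \cite{BEG}) in this setting and gave rates of consistency under a single-index inverse model.

EPLS belongs to a family of dimension reduction methods for extremes, see also \cite{Gardes,APSZ}. It is built from tail moments that involve one covariate at a time. Most questions about extremal dependence involve all the covariates at once. One example is the probability that at least $k$ of them are extreme together with $Y$. Another is the law of the reduced covariate $\beta^\top X$, which is needed as soon as a direction $\beta$ is used for prediction. Such quantities can be evaluated only on complete rows. Raising the threshold reduces the extreme-value bias but makes complete rows disappear, and it is not clear that anything can be learned when $p$ is large.

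With complete data, optimal rates for the stable tail dependence function go back to \cite{DH}, and growing dimensions are treated in \cite{BCEV}. Estimators of extremal dependence are available for data missing completely at random \cite{BDLT} and under random censoring \cite{Bladt}. Outside extreme-value theory, the closest problem is lossy population recovery \cite{DRWY,MS}, where the probability of a binary string is estimated from independent samples with a fixed erasure probability. Its dimension-free rate was found up to logarithms in \cite{PSW}. For general linear functionals of independent samples, \cite{PSW,PW} reduce the risk to an optimization problem, which must then be solved case by case. Minimax bounds for logistic regression with a fixed observation probability are given in \cite{CVSP}. To our knowledge, no minimax theory exists for joint tail quantities under the mechanism of \cite{GP}. Its distinctive feature is that the sample contains a whole range of erasure probabilities, each tied to its own bias.

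This paper supplies that theory. Theorem~\ref{th-all} gives the minimax risk of every functional up to a power of $p$. Theorem~\ref{th-sym} gives it up to constants for symmetric functionals. The upper bounds estimate low-order interactions far in the tail and high-order interactions at lower thresholds, where rows are more complete. The lower bounds use one pair of time series that hides the interactions of every order at the same time.

Several ingredients are borrowed. Best approximation and its dual are classical in functional estimation \cite{LNS,CL}. Their link with low-order marginals appears in \cite{LN,KLS,BIVW}. Bounds on the marginals of exchangeable laws, of the type in Lemma~\ref{lem-gram}(ii), are proved in \cite{BMTW}, and Gram polynomials are used for this purpose in \cite{Williamson}. The layers follow the principle of multilevel Monte Carlo \cite{Giles}. Markov chains with long holding times are a standard test of mixing conditions \cite{DMR}. The thresholds are selected by intersecting confidence intervals, as in \cite{GN}.

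Section~\ref{sec-order} defines the approximation errors that govern the risk. Section~\ref{sec-frame} presents the model and the estimator. The main results are in Section~\ref{sec-main}, and Section~\ref{sec-ill} applies them to the two examples above. All proofs are in the Appendix.

\section{Tail functionals and interaction order}
\label{sec-order}

Let $Z^{(j)}$ be a known function of $(X^{(j)},Y)$ with values in a compact set $\cZ\subset\R$ containing $0$. Typical choices are a bounded transform of $X^{(j)}/Y$, or the exceedance indicator $\one\{X^{(j)}>x_jY\}$. Write $P_y$ for the law of $Z=(Z^{(1)},\dots,Z^{(p)})$ given $Y=y$. As in conditional extreme-value models \cite{HR}, $P_y$ will converge to a limit $P_\infty$. For a continuous function $\phi:\cZ^p\to\R$, the target is
$$
P_\infty(\phi)=\lim_{y\to\infty}\E(\phi(Z)\mid Y>y),
$$
the limiting marginal expected shortfall \cite{CEHZ} of $\phi(Z)$. Continuity is no restriction when $\cZ$ is finite.

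Let $\V_r$ be the space of finite sums of continuous functions that each depend on at most $r$ coordinates. Thus $\V_0$ consists of the constants, $\V_1$ of the additive functions, and $\V_p$ contains every $\phi$. Define
$$
E_r:=\inf_{f\in\V_r}\|\phi-f\|_\infty,\qquad d(t):=\min\{r:E_r\le t\}.
$$
On $\{0,1\}^p$, $d(t)$ is the approximate degree of $\phi$. For any numbers $e_1,\dots,e_p$,
\begin{equation}\label{eq-int}
\sum_{r=1}^p(E_{r-1}-E_r)\,e_r=\int_0^{E_0}e_{d(t)}\,dt .
\end{equation}
We assume that $\phi$ is not constant, so that $E_0>0$. We call $\phi$ symmetric if it is invariant under permutations of the coordinates. On $\{0,1\}^p$, this means that it depends only on the number $|z|$ of ones.

\section{Statistical framework}
\label{sec-frame}

Fix $a,b,s>0$, $\theta\in[1,2)$ and $K\ge1$. In the notation of \cite{GP}, $a=1/\gamma$ and $b=-\tau$, while $-s$ is a second-order parameter. Constants $c,C,n_0$, and those implied by $\asymp$, depend only on $(a,b,s,\theta,K)$. In particular they depend neither on $p$ nor on $\phi$. Throughout, $n\ge n_0$. The total variation norm of a signed measure is $\|\Delta\|_1=|\Delta|(\cZ^p)$.

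\medskip
\paragraph{\bf Model and tail conditions.} No structure is imposed on $P_\infty$. For all $y\ge1$, we assume:
\begin{description}
\item[$(\mathrm A_1)$] $K^{-1}y^{-a}\le\p(Y>y)\le Ky^{-a}$.
\item[$(\mathrm A_2)$] $\|P_y-P_\infty\|_1\le Ky^{-s}$.
\end{description}

\medskip
\paragraph{\bf Missing data framework.} The mask $\Lambda$ is identified with the set of observed coordinates, and $|\Lambda|$ is its size. The mechanism is the missing at random one of \cite{GP}, with a uniform bound in place of regular variation:
\begin{description}
\item[$(\mathrm A_3)$] Given $(Y,Z)$, the events $\{j\in\Lambda\}$ are independent with probabilities $c_j\lambda(Y)$, and $c_j\lambda(y)\ge K^{-1}y^{-b}$ for all $j$ and all $y\ge1$.
\end{description}
The function $\lambda$ and the numbers $c_j$ are unknown. The data are $Y_i$, $\Lambda_i$ and $(Z_i^{(j)})_{j\in\Lambda_i}$ for $1\le i\le n$.

\medskip
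\paragraph{\bf Serial dependence.} Let $\alpha(k)$ denote the strong mixing coefficients of $(Y_i,Z_i,\Lambda_i)_i$.
\begin{description}
\item[$(\mathrm M)$] The series is strictly stationary. If $\theta>1$, then $\sum_{k\ge1}\alpha(k)^{\theta-1}\le K$. If $\theta=1$, its terms are independent.
\end{description}
With $\theta=1+\delta/(2+\delta)$, this is the summability condition of \cite{GP}.

Let $\cP$ be the set of models satisfying $(\mathrm A_1)$--$(\mathrm A_3)$ and $(\mathrm M)$. Let $\cP^=\subset\cP$ be the subset where all $c_j=1$. Let $\cP^0\subset\cP^=$ be the subset where, in addition, $\p(Y>y)=y^{-a}$ and $\lambda(y)=y^{-b}$ for $y\ge1$. The minimax risk is
$$
R_n(\phi):=\inf_{\hat T}\ \sup_{\cP}\ \E\,|\hat T-P_\infty(\phi)|,
$$
where randomized estimators are allowed. The risks $R_n^=$ and $R_n^0$ are defined likewise, so that $R_n^0\le R_n^=\le R_n$.

\medskip
\paragraph{\bf Inference.} Let $J=\lceil\log_2n\rceil$, $t_j=2^{-j}E_0$ and $r_j=d(t_j)$. For $0\le j\le J$, choose $\phi_j\in\V_{r_j}$ with $\|\phi-\phi_j\|_\infty\le2t_j$. If $\phi$ is symmetric, average over permutations to make $\phi_j$ symmetric. The function $\phi_0$ is a constant, and the \emph{layers} $f_j=\phi_j-\phi_{j-1}$ satisfy $f_j\in\V_{r_j}$ and $\|f_j\|_\infty\le6t_j$. The estimator is
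\begin{equation}\label{eq-est}
\hat T:=\phi_0+\sum_{j=1}^J\hat f_j ,
\end{equation}
where $\hat f_j$ estimates $P_\infty(f_j)$ with its own threshold. Later layers have higher order and need more complete rows, hence lower thresholds. They are also smaller, which limits the resulting bias.

An \emph{$m$-kernel of size $H$} for a function $f$ is a family of measurable functions $(h_S)_{|S|=m}$ such that $h_S$ depends only on the coordinates in $S$, $|h_S|\le H$, and $f=\binom pm^{-1}\sum_Sh_S$. Explicit kernels are given in Lemmas~\ref{lem-kernel} and~\ref{lem-gram}. Each $\hat f_j$ is either zero or one of
\begin{align*}
\hat f^{\rm ac}(y)&:=\binom pm^{-1}\sum_{|S|=m}\ave\big\{h_S(Z_i):\ Y_i>y,\ S\subset\Lambda_i\big\},\\
\hat f^{\rm po}(y)&:=\ave\Big\{\binom{|\Lambda_i|}m^{-1}\sum_{S\subset\Lambda_i,\,|S|=m}h_S(Z_i):\ Y_i>y,\ |\Lambda_i|\ge m\Big\}.
\end{align*}
Here $\ave$ is the average over the indicated times $i$, and an empty average is zero. The first estimator uses the available cases of each subset, and the second pools all subsets. Neither uses $\lambda$.

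\section{Minimax properties of the estimator}
\label{sec-main}

\subsection{Rates of convergence}

In $\cP^0$, a row has $Y>y$ and at least $r$ observed covariates with a probability that is, up to a factor $C^{\pm r}$,
$$
\pi_r(y):=y^{-a}\min(1,py^{-b}/r)^r .
$$
For $1\le r\le p$, let $y_r\ge1$ be the solution of $n\pi_r(y)^\theta=y^{2s}$, and let $\epsilon_r:=y_r^{-s}$. Since $\pi_r(y)$ is non-increasing in $r$, we have $\epsilon_1\le\dots\le\epsilon_p\le1$. Explicitly,
\begin{equation}\label{eq-eps}
\epsilon_r=\max\Big\{n^{-\nu_0},\ \big(n(p/r)^{\theta r}\big)^{-\nu_r}\Big\},\qquad\text{where}\qquad\nu_r:=\frac{s}{2s+\theta(a+br)} .
\end{equation}
We begin with a lower bound valid for all functionals and all dimensions.

\begin{Prop}\label{prop-low}
For every $p\ge1$ and every continuous $\phi$,
$$
R_n^0(\phi)\ge c\sum_{r=1}^p(E_{r-1}-E_r)\,\epsilon_r .
$$
\end{Prop}

Since $\lambda$ is known in $\cP^0$, one may append covariates equal to zero and simulate their masks. A lower bound obtained in dimension $p'\le p$ therefore holds in dimension $p$ as well. We refer to this as \emph{padding}.

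\begin{Theo}\label{th-all}
Let $\Phi_n(\phi):=\sum_{r=1}^p(E_{r-1}-E_r)\,n^{-\nu_r}$. For every $p\ge1$ and every continuous $\phi$,
$$
c\,p^{-s/b}\,\Phi_n(\phi)\le R_n^0(\phi)\le R_n(\phi)\le C\,p^{2s/b}\,\Phi_n(\phi).
$$
The upper bound is attained by an estimator of the form \eqref{eq-est}.
\end{Theo}

For fixed $p$ and $\phi$, the rate is thus $n^{-\nu_r}$, where $r$ is the first index with $E_r=0$. For growing $p$, the theorem identifies $\log R_n(\phi)$ up to $O(\log 2p)$. The next result removes this slack for symmetric functionals. Let $c_*:=b/\{2(b+2s+\theta a)\}$ and
$$
\tilde\epsilon_r:=\min\Big\{1,\ \big(n(p/r)^{\theta r}\big)^{-\nu_r}\max\Big(1,\frac r{\log n}\Big)^{s/b}\Big\}.
$$

\begin{Theo}\label{th-sym}
Let $\phi$ be symmetric. Suppose either that $\cZ=\{0,1\}$ and $p\le n^{c_*}$, or that $\cZ$ is arbitrary and $p\le\log n$. Then
$$
R_n^=(\phi)\asymp R_n^0(\phi)\asymp\sum_{r=1}^p(E_{r-1}-E_r)\,\tilde\epsilon_r ,
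$$
and this rate is attained by an estimator of the form \eqref{eq-est}.
\end{Theo}

Without symmetry, no formula in terms of $(E_r)$ can give $R_n^=$ up to less than a power of $p$. Indeed, $z^{(1)}$ and $|z|/p$ have the same errors $E_r$ on $\{0,1\}^p$. The first has risk at least $cn^{-\nu_1}$ by padding, and the second has risk of order $(np^\theta)^{-\nu_1}$ by Theorem~\ref{th-sym}.

For symmetric functions on $\{0,1\}^p$, each $\phi_j$ solves a linear program on the $p+1$ values of $|z|$. For a general $\phi$, computing the $\phi_j$ may be costly. Unbounded functionals and estimated marginal standardizations are not treated here.

\subsection{Selection of the thresholds}

The thresholds in Theorem~\ref{th-all} can be chosen from the data. Fix a non-zero layer $f=f_j$ and put $r=r_j$. Use the $r$-kernel of Lemma~\ref{lem-kernel}(i), whose size is at most $H=(33p)^r\|f\|_\infty$. For $y$ in the grid $\{2^i:0\le i\le\log^2n\}$, set
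$$
N(y):=\min_{|S|=r}\#\{i:Y_i>y,\ S\subset\Lambda_i\},\qquad
\hat\sigma(y):=\frac{4Hp^{r/2}\log^2n}{\{n(N(y)/n)^\theta\}^{1/2}} .
$$
For $t$ in the grid $\{2^{-k}\|f\|_\infty:0\le k\le J\}$, let $y(t)$ be the largest threshold with $\hat\sigma(y)\le t$. Let $\mathcal I(t)$ be the closed interval of centre $\hat f^{\rm ac}(y(t))$ and radius $2t$, or $\R$ if there is no such threshold. Start from $[-\|f\|_\infty,\|f\|_\infty]$ and intersect with $\mathcal I(t)$ for decreasing $t$, stopping before the intersection becomes empty. Take for $\hat f_j$ the midpoint of the final interval.

\begin{Prop}\label{prop-adapt}
The resulting estimator uses only the data, $\phi$ and $\theta$. For every model in $\cP$, with probability at least $1-C/\log n$,
$$
|\hat T-P_\infty(\phi)|\le C\,p^{3s/b}\,\Phi_{n/\log^4n}(\phi).
$$
\end{Prop}

\section{Illustration on two tail quantities}
\label{sec-ill}

\subsection{Simultaneous exceedances}

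Let $Z^{(j)}=\one\{X^{(j)}>x_jY\}$ and $\chi_k(z)=\one\{|z|\ge k\}$. Then $P_\infty(\chi_k)$ is the limiting probability that at least $k$ covariates are extreme together with the response. In particular, $1-P_\infty(\chi_1)$ is the limiting conditional distribution function of $X/Y$ at $(x_1,\dots,x_p)$. Define
$$
I(x):=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\qquad
\Gamma_n(p):=\min_{1\le r\le p}\big\{pI(r/p)+\nu_r\log n\big\}.
$$

\begin{Cor}\label{cor}
\textup{(i)} If $\log^2n\le p\le n^{c_*}$ and $1\le k\le p/2$, then
$$
R_n^=(\chi_k)\asymp\min\Big(1,\frac k{\log n}\Big)^{s/b}.
$$
\textup{(ii)} For every sequence $p=p_n\le n^{c_*}$, as $n\to\infty$,
$$
-\log R_n^=(\chi_1)\sim\Gamma_n(p)+\frac sb\log\log n .
$$
In particular,
$$
-\log R_n^=(\chi_1)\sim
\begin{cases}
\nu_p\log n&\text{if }p\ll\sqrt{\log n},\\[4pt]
\dfrac32\Big(\dfrac{s\log n}{\theta b}\Big)^{2/3}p^{-1/3}&\text{if }\sqrt{\log n}\ll p\ll\log^2n/(\log\log n)^3,\\[8pt]
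(s/b)\log\log n&\text{if }p\gg\log^2n/(\log\log n)^3.
\end{cases}
$$
\end{Cor}

The first exponent is the one obtained from complete rows. In the second regime, incomplete rows give a much larger exponent. In part (i), the rate depends neither on the dimension, nor on the tail index, nor on the mixing exponent. It also shows that $k=o(\log n)$ is necessary and sufficient for uniformly consistent estimation.

\subsection{The reduced covariate}

Suppose now that the laws $P_y$ are supported in the Euclidean unit ball. For a known unit vector $\beta$, let $\mu_\beta$ be the law of $\beta^\top Z$ under $P_\infty$.

This law arises inside the single-index model of \cite{BEG,GP}. Take $X=Y\beta+Z$, so that the link is known and $Z$ is a bounded noise, and let $Y$ have a regularly varying tail. Since $\{Y>t+1\}\subset\{\beta^\top X>t\}\subset\{Y>t-1\}$, the prediction error $\beta^\top X-Y$, given $\beta^\top X>t$, converges in law to $\mu_\beta$. We measure the loss by the Wasserstein distance $W_1$, which is the $L^1$ distance between quantile functions.

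\begin{Theo}\label{th-proj}
Let the inner supremum below run over the models of $\cP^=$ supported in the unit ball. For every $p\ge1$,
$$
\sup_{\|\beta\|=1}\ \inf_{\hat\mu}\ \sup\ \E\,W_1(\hat\mu,\mu_\beta)\asymp\Big(\frac1p+\frac1{\log n}\Big)n^{-\nu_p}.
$$
Suppose moreover that $p\ge\log n$ and that $\hat\mu$ may use the covariates only when $Y_i>v_n$, where $v_n\to\infty$. Then the left-hand side is at least $c\min(1,\log v_n/\log n)$ for all large $n$.
\end{Theo}

Thus, even with $\beta$ known, this one-dimensional law has the same exponent $\nu_p$ as the hardest functional of all $p$ covariates. The risk is nevertheless $O(1/\log n)$ in every dimension. For $p\ge\log n$, no method that uses the covariates only above a diverging threshold attains that rate. The lower bound rests on a parity function. A parity construction also gives a $1/\log n$ bound in a different inverse problem for projections \cite{Chol}.

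\section{Appendix: Proofs}

We write $L=\log n$. Section~\ref{sec-prelim} contains five lemmas, and Section~\ref{sec-proofs} proves the results stated above.

\subsection{Preliminary results}
\label{sec-prelim}

The first lemma adds up the errors of the layers.

\begin{Lem}\label{lem-layers}
Let $1/n\le e_1\le\dots\le e_p$. If $|\hat f_j-P_\infty(f_j)|\le e_{r_j}\|f_j\|_\infty$ for all $j$, then
$$
|\hat T-P_\infty(\phi)|\le14\sum_{r=1}^p(E_{r-1}-E_r)e_r .
$$
The same holds with expected errors in both the hypothesis and the conclusion.
\end{Lem}

\begin{proof}
The error is at most $2t_J+6\sum_{j\ge1}t_je_{d(t_j)}$. Since $d$ is non-increasing, $t_je_{d(t_j)}\le2\int_{t_{j+1}}^{t_j}e_{d(t)}\,dt$. Also $t_J\le E_0e_1$. Conclude with \eqref{eq-int}.
\end{proof}

The next two lemmas control the error of one layer.

\begin{Lem}\label{lem-ratio}
Let $\mathcal E$ be an event and $h$ a random variable, both determined by $(Y,Z,\Lambda)$, with $\pi=\p(\mathcal E)>0$ and $|h|\le H$ on $\mathcal E$. Denote by $\mathcal E_i$ and $h_i$ their versions at time $i$. Put $\mu=\E(h\mid\mathcal E)$, $N=\sum_i\one_{\mathcal E_i}$, $D=\sum_i(h_i-\mu)\one_{\mathcal E_i}$ and $\hat\mu=\ave\{h_i:\mathcal E_i\text{ holds}\}$. Under $(\mathrm M)$,
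$$
\E D^2\le CH^2n\pi^{2-\theta},\qquad\var N\le Cn\pi^{2-\theta},\qquad\E|\hat\mu-\mu|\le CH(n\pi^\theta)^{-1/2}.
$$
\end{Lem}

\begin{proof}
Let $q=2/(2-\theta)$. The summands $\xi_i$ of $D$ are centred and $\|\xi_i\|_q^2\le4H^2\pi^{2-\theta}$. If $\theta=1$ they are independent. Otherwise, Davydov's inequality \cite[Section~1.2.2, Theorem~3]{Doukhan} gives $|\cov(\xi_1,\xi_{1+k})|\le8\alpha(k)^{\theta-1}\|\xi_1\|_q^2$. This proves the first bound, and the second is obtained in the same way. The third follows from $|\hat\mu-\mu|\le2H$ and the identity
$$
\hat\mu-\mu=\frac D{n\pi}+(\hat\mu-\mu)\Big(1-\frac N{n\pi}\Big),
$$
which also holds when $N=0$.
\end{proof}

\begin{Lem}\label{lem-risk}
There is a constant $c_0\in(0,1]$ with the following property. Let $y\ge1$, $1\le m\le p$, and let $f$ be a measurable function with an $m$-kernel of size $H$. In each case below, there is a law $\bar P$, not depending on $f$, such that $\|\bar P-P_\infty\|_1\le Ky^{-s}$ and the stated bound holds.
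\begin{itemize}
\item[(i)] In $\cP$: $\ \E|\hat f^{\rm ac}(y)-\bar P(f)|\le C^mH(ny^{-\theta(a+bm)})^{-1/2}$.
\item[(ii)] In $\cP^=$: $\ \E|\hat f^{\rm po}(y)-\bar P(f)|\le C^mH(n\pi_m(y)^\theta)^{-1/2}$.
\item[(iii)] In $\cP^=$, if $m\le c_0py^{-b}$: $\ \E|\hat f^{\rm po}(y)-\bar P(f)|\le CH(ny^{-\theta a})^{-1/2}$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $A=(2K^2)^{1/a}$ and $c_0=K^{-1}A^{-b}$. The event $\{y<Y\le Ay\}$ has probability at least $y^{-a}/(2K)$. On it, every observation probability is at least $c_0y^{-b}$. Hence
\begin{equation}\label{eq-piS}
\p(Y>y,\ S\subset\Lambda)\ge c^my^{-a-bm}\qquad\text{for }|S|=m .
\end{equation}

(i) Given $\{Y>y,\,S\subset\Lambda\}$, the law of $Z$ is
$$
\bar P=\E\big(\lambda(Y)^mP_Y\one_{\{Y>y\}}\big)\big/\E\big(\lambda(Y)^m\one_{\{Y>y\}}\big).
$$
It is the same for all $S$, because the $c_j$ cancel, and it is within $Ky^{-s}$ of $P_\infty$ by $(\mathrm A_2)$. Apply Lemma~\ref{lem-ratio} to each $S$ and average.

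(ii) and (iii). Given $(Y,Z,|\Lambda|)$, the set $\Lambda$ is uniform among the sets of its size. On $\mathcal E=\{Y>y,\,|\Lambda|\ge m\}$, the variable averaged in $\hat f^{\rm po}$ therefore has conditional mean $f(Z)$. The law $\bar P$ of $Z$ given $\mathcal E$ is again a mixture of the $P_{y'}$ with $y'>y$. By Lemma~\ref{lem-ratio}, it remains to bound $\p(\mathcal E)$ from below.

For (ii), take $m$ disjoint groups of $\lfloor p/m\rfloor$ coordinates. Given $Y\in(y,Ay]$, each group meets $\Lambda$, independently, with probability at least $1-e^{-c_0py^{-b}/(2m)}\ge c\min(1,py^{-b}/m)$. So $\p(\mathcal E)\ge c^m\pi_m(y)$. For (iii), a binomial variable is at least the integer part of its mean with probability at least $1/2$. So $\p(\mathcal E)\ge cy^{-a}$.
\end{proof}

We now construct kernels. Let $z_S$ be the vector $z$ with its coordinates outside $S$ set to zero.

\begin{Lem}\label{lem-kernel}
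Let $f\in\V_r$ with $\|f\|_\infty\le1$, and let $1\le r\le m\le p$.
\begin{itemize}
\item[(i)] $f$ has an $m$-kernel of size $(33p/m)^r$ that depends linearly on $f$. If $\cZ=[-1,1]$ and $|f|\le1$ only on the unit ball, the same bound holds on the unit ball.
\item[(ii)] If $f$ is symmetric, it has an $r$-kernel of size $131^r$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) Put $f_T(z)=\sum_{U\subset T}(-1)^{|T\setminus U|}f(z_U)$. Then $f(z_S)=\sum_{T\subset S}f_T(z)$. Moreover $f_T=0$ for $|T|>r$, since each summand of $f$ ignores some coordinate of $T$. The multi-affine polynomial $F_z(t)=\sum_Tf_T(z)\prod_{j\in T}t_j$ takes the values $f(z_S)$ at the vertices of $[0,1]^p$, so $|F_z|\le1$ on that cube.

Let $F_{z,k}$ be the homogeneous part of $F_z$ of degree $k$. For $t\in[0,1]^p$, the polynomial $x\mapsto F_z(xt)$ has degree at most $r$ and is bounded by $1$ on $[0,1]$. By Bernstein's growth lemma, it is bounded by $(3+2\sqrt2)^r$ on the complex ellipse $|x|+|1-x|\le3$, which contains the unit disc. Cauchy's inequality gives
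\begin{equation}\label{eq-hom}
|F_{z,k}(t)|\le6^r\qquad\text{for }t\in[0,1]^p .
\end{equation}
Define the Horvitz--Thompson kernel
$$
h_S(z):=\sum_{k=0}^r\frac{\binom pk}{\binom mk}\sum_{T\subset S,\,|T|=k}f_T(z)=\sum_{k=0}^r\frac{\binom pk}{\binom mk}F_{z,k}(\one_S).
$$
A uniform $m$-subset contains a given $k$-subset with probability $\binom mk/\binom pk$, so the $h_S$ average to $f$. As $\binom pk/\binom mk\le(ep/m)^k$, we get $|h_S|\le(r+1)(6ep/m)^r\le(33p/m)^r$. Only the values $f(z_U)$ were used, and $z_U$ is in the unit ball whenever $z$ is.

(ii) Let $1\le k\le r$ and $x_1,\dots,x_k\in\cZ$. Take disjoint groups $U_1,\dots,U_k$ of $g=\lfloor p/k\rfloor\ge p/(2k)$ coordinates, and a vector $z$ equal to $x_i$ on $U_i$. The sum
$$
\sum_{M\subset\{1,\dots,k\}}(-1)^{k-|M|}F_{z,k}\big(\one_{\cup_{i\in M}U_i}\big)
$$
equals the sum of $f_T(z)$ over the $g^k$ sets $T$ of size $k$ that meet every group. By symmetry these terms are all equal. Since $x_1,\dots,x_k$ are arbitrary, \eqref{eq-hom} gives $\|f_T\|_\infty\le6^r(4k/p)^k$ for $|T|=k$. The kernel above is therefore bounded by $\sum_{k\le r}6^r(4e)^k\le131^r$.
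\end{proof}

On $\{0,1\}^p$, the symmetric elements of $\V_r$ are the polynomials of degree at most $r$ in $|z|$. The last lemma collects three consequences of their expansion in Gram polynomials.

\begin{Lem}\label{lem-gram}
Let $\cZ=\{0,1\}$ and $1\le r\le p$.
\begin{itemize}
\item[(i)] For $r\le m\le p$, every symmetric $f\in\V_r$ with $\|f\|_\infty\le1$ has an $m$-kernel of size $\sqrt{m+1}\,e^{2r^2/m}$.
\item[(ii)] Let $\Delta$ be an exchangeable signed measure that vanishes on $\V_{r-1}$, with $\|\Delta\|_1\le1$. For $1\le m\le p/4$, its marginals on $m$ coordinates have norm at most $\sqrt{p+1}\,e^{-r^2/(8m)}$.
\item[(iii)] Let $u_r=\binom{2p}{p+r}/\binom{2p}p=\prod_{i=1}^r\big(1-\frac{2i-1}{p+i}\big)$ and $g=\lceil\sqrt p\,\rceil$. For $\phi=\chi_1$,
$$
\frac{u_r}{p+1}\le E_{r-1}^2\le u_r,\qquad\text{and}\qquad E_{r-1}^2\ge\frac{u_{r+g}}4\quad\text{if }r+g\le p .
$$
\end{itemize}
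\end{Lem}

\begin{proof}
The Gram polynomials are the Hahn polynomials with parameters $(0,0)$:
$$
G_{k,m}(x)=\sum_{i=0}^k(-1)^i\binom ki\binom{k+i}i\frac{\binom xi}{\binom mi},\qquad0\le k\le m .
$$
By \cite[Section~9.5]{KLSw}, they are orthogonal for the uniform probability on $\{0,\dots,m\}$, with squared norms $\omega_{k,m}/(2k+1)$, where
$$
\omega_{k,m}=\prod_{i=1}^k\frac{m+1+i}{m+1-i}\ge1 .
$$
The average of $\binom{|z_S|}i/\binom mi$ over the $m$-subsets $S$ is $\binom{|z|}i/\binom pi$. Hence the average of $G_{k,m}(|z_S|)$ is $G_{k,p}(|z|)$.

(i) Write $f(z)=\sum_{k\le r}\gamma_kG_{k,p}(|z|)$ and let $h=\sum_{k\le r}\gamma_kG_{k,m}$. Then $h_S(z)=h(|z_S|)$ is a kernel of $f$. By Parseval's identity, $\|h\|_2^2\le\omega_{r,m}$, so $\|h\|_\infty^2\le(m+1)\omega_{r,m}$. If $m\ge2r$, then $\log\omega_{r,m}\le\sum_{i\le r}4i/m\le4r^2/m$. If $r\le m\le2r$, then $\omega_{r,m}\le\omega_{r,r}=\binom{2r+1}r\le4^r\le e^{4r^2/m}$.

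(ii) The marginal on $S$ is exchangeable, so its norm is $\int h(|z_S|)\,d\Delta$ for some $h=\sum_{k\le m}\gamma_kG_{k,m}$ with $|h|\le1$ on $\{0,\dots,m\}$. Averaging over $S$ and dropping the terms with $k<r$, this integral equals $\int\sum_{r\le k\le m}\gamma_kG_{k,p}(|z|)\,d\Delta$. For $r\le k\le m$,
$$
\frac{\omega_{k,p}}{\omega_{k,m}}=\prod_{j=m+1}^p\Big(1-\frac{k(k+1)}{j(j+1)}\Big)\le\exp\Big\{-r^2\Big(\frac1{m+1}-\frac1{p+1}\Big)\Big\}\le e^{-r^2/(4m)} .
$$
By Parseval's identity, the integrand is thus bounded by $\sqrt{p+1}\,e^{-r^2/(8m)}$.

(iii) By symmetrization, $E_{r-1}$ is the uniform distance on $\{0,\dots,p\}$ from $\one_{\{0\}}$ to the polynomials of degree less than $r$. Since $G_{k,p}(0)=1$, the squared distance in $\ell^2$, for the counting measure, is
$$
\sum_{k=r}^p\frac{2k+1}{(p+1)\omega_{k,p}}=\sum_{k=r}^p(u_k-u_{k+1})=u_r ,
$$
where $u_{p+1}=0$. This gives the first two inequalities.

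The $\ell^2$ projection of $\one_{\{0\}}$ on the polynomials of degree less than $g$ has squared norm $1-u_g$, and this is also its value at $0$. Dividing by that value gives a polynomial $W$ with $W(0)=1$ and $\sum_xW(x)^2=1/(1-u_g)\le4$, because $u_g\le e^{-g^2/(2p)}\le e^{-1/2}$. If $V$ attains $E_{r-1}$, then $VW$ has degree less than $r+g$ and $\one_{\{0\}}-VW=W(\one_{\{0\}}-V)$. Hence $u_{r+g}\le4E_{r-1}^2$.
\end{proof}

\subsection{Proof of main results}
\label{sec-proofs}

We use Le Cam's two-point bound in the following form. If the laws of the data under two models differ by at most $1/2$ on every event, then the risk is at least one quarter of the distance between the two targets.

\begin{proof}[\textbf{\textup{Proof of Proposition~\ref{prop-low}}}]
\emph{Step 1: two marginal laws.} By the Hahn--Banach and Riesz theorems, for $1\le r\le p$ there is a signed measure $\Delta_r$ that vanishes on $\V_{r-1}$, with $\|\Delta_r\|_1\le1$ and $\Delta_r(\phi)=E_{r-1}$. Its total mass is zero, and so are its marginals on fewer than $r$ coordinates. Put $w_r=\epsilon_r-\epsilon_{r-1}\ge0$, with $\epsilon_0=0$. As $\sum_rw_r\le1$, there is a probability measure
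$$
Q\ge\frac12\sum_{r=1}^p(w_r+2^{-r})|\Delta_r| .
$$
Let $B\ge1$ be a large constant and $\eta=B^{-s}/4$. In both models, $(Y,\Lambda)$ has the law prescribed by $\cP^0$. Given $Y=y$ and $\Lambda$, the law of $Z$ is
\begin{equation}\label{eq-hyp}
P_y=Q\qquad\text{or}\qquad P_y'=Q+\eta\sum_{r:\,By_r\le y}w_r\Delta_r .
\end{equation}
These are probability measures. The indices left out of the sum, if any, form an interval $\{1,\dots,r\}$ with $By_r>y$. Then $\|P_y'-P_\infty'\|_1\le\eta\epsilon_r\le\eta(y/B)^{-s}\le y^{-s}$, so $(\mathrm A_2)$ holds. Summation by parts gives
\begin{equation}\label{eq-gap}
P_\infty'(\phi)-P_\infty(\phi)=\eta\sum_rw_rE_{r-1}=\eta\sum_r(E_{r-1}-E_r)\epsilon_r .
\end{equation}

\emph{Step 2: the information in one row.} Define the \emph{type} of a pair $(y,S)$ as the largest $r\le|S|$ with $w_r>0$ and $By_r\le y$, and as $0$ if there is none. If $(y,S)$ has type $r$, only the terms of index at most $r$ in \eqref{eq-hyp} contribute to the marginal of $P_y'$ on $S$. For type $0$, the two marginals thus coincide. For type $r\ge1$, we have
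$$
\eta\sum_{k\le r}w_k|\Delta_k|\le\eta\,2^{r+1}\epsilon_r\,Q\le2^{r-1}\epsilon_r\,Q .
$$
The Kullback--Leibler divergence of the second marginal from the first is at most their $\chi^2$ divergence, hence at most $4^{r-1}\epsilon_r^2$.

Let $q_r$ be the probability that $(Y,\Lambda)$ has type $r$. Put $\varpi_r=\pi_r(y_r)\le1$ and $\zeta=eB^{-\min(a,b)}$. We claim that
\begin{equation}\label{eq-q}
q_r\le\zeta^r\varpi_r\qquad\text{for }r\ge1 .
\end{equation}
We may assume $w_r>0$. A union bound over the $r$-subsets gives
$$
q_r\le\p(Y\ge By_r,\ |\Lambda|\ge r)\le e^r\pi_r(By_r).
$$
For $r=1$, use $\pi_1(By)\le B^{-a}\pi_1(y)$. For $r\ge2$, we have $y_r<y_{r-1}\le n^{1/(2s+\theta a)}$. The equation defining $y_r$ then forces $py_r^{-b}<r$, so that $\pi_r(By_r)=B^{-a-br}\varpi_r$. This proves \eqref{eq-q}. We take $B$ large enough that $\zeta\le1/16$.

\emph{Step 3: the time series.} Let $q_r'=q_r/(1-\sum_{k>r}q_k)\le2q_r$ and $\varrho_r=\varpi_r^{\theta-1}$. Since $n\varpi_r^\theta=\epsilon_r^{-2}\ge1$, we have $1/n\le\varrho_r\le1$.

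For each $r\ge1$ with $q_r>0$, let $(V_i^r)_i$ be the following stationary Markov chain. At each time, it is redrawn with probability $\varrho_r$ and otherwise keeps its value. A draw equals a dummy symbol $\partial$ with probability $1-q_r'$, and otherwise follows the law of $(Y,Z,\Lambda)$ given type $r$. Let $(V_i^0)_i$ be independent draws from the law given type $0$. Take all these processes independent, and let $(Y_i,Z_i,\Lambda_i)$ be $V_i^r$ for the largest $r$ with $V_i^r\ne\partial$. The index $r\ge1$ is selected with probability $q_r'\prod_{k>r}(1-q_k')=q_r$. The series is therefore stationary, with the marginal law of Step~1.

If $\theta=1$, then $\varrho_r=1$ and the rows are independent. Let $\theta>1$. By the Markov property, the covariance of a past event and a future event of $V^r$ at distance $k$ equals $(1-\varrho_r)^k\cov(u(V_1^r),v(V_1^r))$, for some functions $u,v$ with values in $[0,1]$. Each variance is at most $q_r'$, since $V_1^r=\partial$ outside an event of that probability. Strong mixing coefficients are subadditive over independent processes \cite[Theorem~5.1]{Bradley}. Hence $\alpha(k)\le\sum_r2q_re^{-k\varrho_r}$ and, by \eqref{eq-q},
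$$
\sum_{k\ge1}\alpha(k)^{\theta-1}\le\sum_r\frac{(2\zeta^r\varpi_r)^{\theta-1}}{(\theta-1)\varrho_r}=\frac1{\theta-1}\sum_r(2\zeta^r)^{\theta-1}\le1
$$
for $B$ large enough. Both models thus belong to $\cP^0$.

\emph{Step 4: conclusion.} Count time $1$ as a draw of every chain. Reveal the times of all draws in $\{1,\dots,n\}$, which of them equal $\partial$, and the pair $(Y,\Lambda)$ of each of the others. This information has the same law in both models. Given it, the observed parts of $Z$ in the different draws are independent, and they determine the data. The expected number of draws of $V^r$ other than $\partial$ is
$$
q_r'\{1+(n-1)\varrho_r\}\le4nq_r\varrho_r\le4\zeta^rn\varpi_r^\theta=4\zeta^r\epsilon_r^{-2}.
$$
By Step~2, the divergence between the two laws of the data is at most $\sum_{r\ge1}(4\zeta)^r\le1/3$. Pinsker's inequality, Le Cam's bound and \eqref{eq-gap} complete the proof.
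\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{th-all}}}]
Since $\theta r\nu_r\le s/b$, \eqref{eq-eps} gives $\epsilon_r\ge p^{-s/b}n^{-\nu_r}$. The lower bound follows from Proposition~\ref{prop-low}.

Let $f\in\V_r$ with $\|f\|_\infty\le1$. By Lemmas~\ref{lem-risk}(i) and~\ref{lem-kernel}(i) with $m=r$, there is a constant $C_1\ge1$ such that, for $y\ge1$,
$$
\E|\hat f^{\rm ac}(y)-P_\infty(f)|\le Ky^{-s}+(C_1p)^r\big(ny^{-\theta(a+br)}\big)^{-1/2}.
$$
Choose $y=\{n(C_1p)^{-2r}\}^{\nu_r/s}$, for which the second term equals $y^{-s}$. If $y<1$, use the estimator $0$, whose error is at most $1\le y^{-s}$. In both cases the risk is at most $(K+1)y^{-s}\le Cp^{2s/b}n^{-\nu_r}$. Conclude with Lemma~\ref{lem-layers}.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{th-sym}}}]
In both settings $p\le n^{c_*}$, that is,
\begin{equation}\label{eq-p}
p^{1+(2s+\theta a)/b}\le n^{1/2}.
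\end{equation}
Then $py^{-b}\le1$ at $y=n^{1/(2s+\theta a)}$, so the maximum in \eqref{eq-eps} is attained by its second term. Hence $\tilde\epsilon_r$ is non-decreasing in $r$, and $\tilde\epsilon_r\ge\epsilon_r$, with equality for $r\le L$. Moreover $\nu_r\le C/r$, $0\le s/b-\theta r\nu_r\le C/r$ and $\log p\le L$. It follows that $\log\epsilon_r=(s/b)\log(r/p)+O(L/r)$. For every constant $c'>0$, therefore,
\begin{equation}\label{eq-large}
\tilde\epsilon_r\asymp\min\Big(1,\frac{r^2}{pL}\Big)^{s/b}\qquad\text{for }c'L\le r\le p .
\end{equation}

\emph{Upper bound.} By Lemma~\ref{lem-layers}, it suffices to estimate each symmetric $f\in\V_r$ with $\|f\|_\infty\le1$ at risk $C\tilde\epsilon_r$. Let $B\ge2$ be a large constant.

Suppose first that $p(y_r/B)^{-b}\le r$. Then $y=y_r/B\ge1$ and $\pi_r(y)=B^{a+br}\pi_r(y_r)$. By Lemmas~\ref{lem-risk}(ii) and~\ref{lem-kernel}(ii), the risk of $\hat f^{\rm po}(y)$ is at most
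$$
KB^s\epsilon_r+\big(C_2B^{-\theta b/2}\big)^r\epsilon_r ,
$$
where $C_2$ does not depend on $B$. Fix $B$ with $B^{\theta b/2}\ge C_2$. The risk is then at most $C\tilde\epsilon_r$.

Suppose now that $p(y_r/B)^{-b}>r$. Then $\pi_r(y_r)\ge y_r^{-a}B^{-br}$ and $y_r\le Bp^{1/b}$. With \eqref{eq-p}, the equation defining $y_r$ yields
$$
n\le y_r^{2s+\theta a}B^{\theta br}\le B^{2s+\theta a+\theta br}n^{1/2}.
$$
Thus $r\ge c'L$ for a constant $c'>0$, and \eqref{eq-large} applies. Let $m=\max(r,\lceil16r^2/L\rceil)$, so that $m\le Cr^2/L$. If $p\le L$ or $m>c_0p$, then $\tilde\epsilon_r\ge c$ and the estimator $0$ suffices.

In the remaining case, $\cZ=\{0,1\}$ and $y=(c_0p/m)^{1/b}$ lies in $[1,p^{1/b}]$. By Lemma~\ref{lem-gram}(i), $f$ has an $m$-kernel of size $\sqrt{2p}\,n^{1/8}$. By Lemma~\ref{lem-risk}(iii), the risk of $\hat f^{\rm po}(y)$ is at most
$$
Ky^{-s}+C\sqrt p\,n^{-3/8}y^{\theta a/2}.
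$$
Since $\sqrt p\,y^{s+\theta a/2}\le n^{1/4}$ by \eqref{eq-p}, this is at most $Cy^{-s}\le C\tilde\epsilon_r$.

\emph{Lower bound.} Proposition~\ref{prop-low} covers the terms with $r\le L$. We may thus assume that $\cZ=\{0,1\}$ and $p>L$. Put $\bar\epsilon_r=\min\{1,r^2/(pL)\}^{s/b}$ for $r>L$, and $\bar\epsilon_r=0$ for $r\le L$. By \eqref{eq-large}, it remains to prove that $R_n^0(\phi)\ge c\sum_r(E_{r-1}-E_r)\bar\epsilon_r$.

Repeat Step~1 of the proof of Proposition~\ref{prop-low}, with $\bar\epsilon_r$ in place of $\epsilon_r$, with $\bar y_r=\bar\epsilon_r^{-1/s}$ in place of $y_r$, and with a new constant $B$. Only indices $r>L$ have positive weight. Since $\phi$ is symmetric, we may average each $\Delta_r$ over permutations and take it exchangeable. This time the rows are taken independent.

Let $r>L$, $y\ge B\bar y_r$ and $m_r=\min(p,r^2/L)/12$. Then $m_r\ge L/12$ and $p\lambda(y)\le12B^{-b}m_r$. For $B$ large, Chernoff's bound gives
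$$
\p(|\Lambda|\ge m_r\mid Y=y)\le(12eB^{-b})^{L/12}\le1/n .
$$
By Lemma~\ref{lem-gram}(ii), the marginals of $\Delta_r$ on fewer than $m_r$ coordinates have norm at most $\sqrt{p+1}\,n^{-3/2}\le1/n$. The two laws of one observed row therefore differ in $\|\cdot\|_1$ by at most $\eta\sum_rw_r\cdot2/n\le1/(2n)$. The two laws of the sample differ by at most $1/2$. Le Cam's bound and \eqref{eq-gap} conclude the proof.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Proposition~\ref{prop-adapt}}}]
Fix a layer $f$ of order $r$ and put $x=p^{r/2}L^2$. For a grid threshold $y$ and an $r$-subset $S$, use the notation of Lemma~\ref{lem-ratio} with $\mathcal E=\{Y>y,\,S\subset\Lambda\}$ and $h=h_S(Z)$. By Chebyshev's inequality, the bounds
$$
|D|\le xH\sqrt{n\pi^{2-\theta}}\qquad\text{and}\qquad|N-n\pi|\le x\sqrt{n\pi^{2-\theta}}
$$
fail with probability at most $Cp^{-r}L^{-4}$. There are $O(L)$ layers, $O(L^2)$ thresholds and at most $p^r$ subsets. So all these bounds hold together with probability at least $1-C/L$, and we work on that event.

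If $N\ge n\pi/2$, then $|\hat\mu-\mu|=|D|/N\le2xH\{n(N/n)^\theta\}^{-1/2}\le\hat\sigma(y)$. If $N<n\pi/2$, then $n\pi^\theta<4x^2$, so $\hat\sigma(y)\ge2H\ge|\hat\mu-\mu|$. Averaging over $S$, we obtain for every grid threshold
$$
|\hat f^{\rm ac}(y)-P_\infty(f)|\le\hat\sigma(y)+K\|f\|_\infty y^{-s}.
$$

Fix a grid threshold $y$ and let $M=\max\{\hat\sigma(y),K\|f\|_\infty y^{-s},\|f\|_\infty/n\}$. We claim that the selected estimate has error at most $8M$. This is clear if $M>\|f\|_\infty$. Otherwise, some grid value $t^*$ lies in $[M,2M]$. For $t\ge t^*$, we have $y(t)\ge y$, and therefore $P_\infty(f)\in\mathcal I(t)$. The procedure thus reaches $t^*$. Its output lies in $\mathcal I(t^*)$, and its error is at most $4t^*\le8M$.

Let $\tilde y=\{nL^{-4}(C_3p^{3/2})^{-2r}\}^{\nu_r/s}$, where $C_3$ is a large constant. If $\tilde y<1$, the error is at most $2\|f\|_\infty\tilde y^{-s}$. Otherwise, take a grid threshold $y\in(\tilde y/2,\tilde y]$, which exists for $n\ge n_0$. By \eqref{eq-piS}, for every $S$,
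$$
n\pi^\theta\ge4x^2(33p)^{2r}\tilde y^{2s}.
$$
Hence $N\ge n\pi/2$ for every $S$, and $\hat\sigma(y)\le4\|f\|_\infty\tilde y^{-s}$. In all cases, the error on the layer is at most
$$
C\|f\|_\infty\tilde y^{-s}\le C\|f\|_\infty\,p^{3s/b}(n/L^4)^{-\nu_r}.
$$
Conclude with Lemma~\ref{lem-layers}.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Corollary~\ref{cor}}}]
By Theorem~\ref{th-sym} and \eqref{eq-int}, the risk is of order $\Psi=\int_0^{1/2}\tilde\epsilon_{d(t)}\,dt$.

(i) We use the results of Paturi \cite{Paturi} and de Wolf \cite[Theorem~1]{deWolf}. For $\chi_k$ with $1\le k\le p/2$, they state that
$$
d(t)\asymp\sqrt{pk}+\sqrt{p\log(1/t)}\qquad\text{for }2^{-p}\le t\le1/3,
$$
with absolute constants. The upper bound extends to all $t\in(0,1/2)$, since $d$ is non-increasing and at most $p$. By monotonicity and \eqref{eq-large}, $\tilde\epsilon_r\le C\{(r^2+L^2)/(pL)\}^{s/b}$ for all $r$. As $L^2\le p$, this gives $\tilde\epsilon_{d(t)}\le C\{(k+\log(1/t))/L\}^{s/b}$. Integrating, and using $\Psi\le1$, proves the upper bound. Conversely, $\Psi\ge\tilde\epsilon_{d(1/3)}/3$ and $d(1/3)\ge c\sqrt{pk}\ge cL$, so \eqref{eq-large} gives the lower bound.

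(ii) Let $\Psi_*=\max_rE_{r-1}\tilde\epsilon_r$. We have $d(t)\ge r$ for $t<E_{r-1}$, and $\tilde\epsilon_{d(t)}\le\min(1,\Psi_*/t)$. Hence
$$
\Psi_*\le\Psi\le\Psi_*\{1+\log(1/\Psi_*)\},
$$
and it is enough to find the asymptotics of $\log\Psi$ or of $\log\Psi_*$. Note that $x^2/2\le I(x)\le x^2$ on $[0,1]$, and that $I(x)\sim x^2/2$ as $x\to0$. By passing to subsequences, it suffices to treat three cases.

\emph{Case $p\ge L^2$.} Taking $r=\lceil L\rceil$ shows that $\Gamma_n(p)=O(1)$. The claim follows from (i).

\emph{Case $p\le L^2/\log^4L$.} Stirling's formula and Lemma~\ref{lem-gram}(iii) give $\log E_{r-1}=-pI(r/p)+O(\log2p)$. Also $\log\tilde\epsilon_r=-\nu_rL+O(\log2p)$. So $-\log\Psi_*=\Gamma_n(p)+O(\log L)$. This proves the claim, because
$$
\Gamma_n(p)\ge\min_{r>0}\Big(\frac{r^2}{2p}+\frac{cL}r\Big)\ge c\,(L^2/p)^{1/3}\gg\log L .
$$

\emph{Case $L^2/\log^4L\le p\le L^2$.} Consider the range $L/\log^5L\le r\le L\log^3L$. There $r+g=o(p)$, and $-\log u_k\sim k^2/p$ for $k=o(p)$. Lemma~\ref{lem-gram}(iii) and the definition of $\tilde\epsilon_r$ give, uniformly in this range,
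\begin{align*}
-\log E_{r-1}&=(1+o(1))\frac{r^2}{2p}+O\Big(1+\frac r{\sqrt p}\Big)=(1+o(1))\,pI(r/p)+o(\log L),\\
-\log\tilde\epsilon_r&=\nu_rL+(s/b+o(1))\log L .
\end{align*}
At $r=\lceil L\rceil$, both $-\log(E_{r-1}\tilde\epsilon_r)$ and $pI(r/p)+\nu_rL$ are $O(\log^4L)$. Below the range, both are at least $\nu_rL\ge c\log^5L$. Above it, both are at least $r^2/(4p)\ge(\log^6L)/4$. Both minima are therefore attained in the range, and the claim follows.

It remains to evaluate $\Gamma_n(p)$. The first regime follows from $\nu_pL\le\Gamma_n(p)\le\nu_pL+p$. Next, $\nu_rL=\ell/(r+\kappa)$ with $\ell=sL/(\theta b)$ and a constant $\kappa>0$. For $\sqrt L\ll p\ll L^2$, the minimizer $(p\ell)^{1/3}$ of $r^2/(2p)+\ell/r$ tends to infinity and is $o(p)$. Hence $\Gamma_n(p)\sim\frac32(\ell^2/p)^{1/3}$, which dominates $\log L$ in the second regime. In the third regime, $\Gamma_n(p)=o(\log L)$.
\end{proof}

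\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{th-proj}}}]
\emph{Upper bound.} A function $\psi$ on $[-1,1]$ is identified with $z\mapsto\psi(\beta^\top z)$ on the unit ball. Polynomials of degree at most $r$ belong to $\V_r$.

Let $1\le r\le p$ and $y\ge1$. Use the pooled estimator with the kernel of Lemma~\ref{lem-kernel}(i) and $m=\max(r,\lfloor c_0py^{-b}\rfloor)$. It is linear in $\psi$. For $\deg\psi\le r$ and $\|\psi\|_\infty\le1$, we claim that
\begin{equation}\label{eq-free}
\E|\hat\psi^{\rm po}(y)-\bar P(\psi)|\le C^ry^{br}(ny^{-\theta a})^{-1/2}.
\end{equation}
If $c_0py^{-b}\ge r$, then $p/m\le2y^b/c_0$ and Lemma~\ref{lem-risk}(iii) applies. Otherwise $m=r$, and $x=c_0py^{-b}/r<1$ satisfies $\pi_r(y)\ge y^{-a}x^r$. Since $\theta\le2$, Lemma~\ref{lem-risk}(ii) gives the bound $C^r(p/r)^rx^{-r}(ny^{-\theta a})^{-1/2}$. This proves \eqref{eq-free}.

The Chebyshev coefficients of such a $\psi$ are bounded by $2$. Applying \eqref{eq-free} to the $r+1$ Chebyshev polynomials, we see that it remains true, with a larger $C$, when the supremum over $\psi$ is placed inside the expectation. The bias is at most $Ky^{-s}$ for all $\psi$. Balancing the two terms as in the proof of Theorem~\ref{th-all} gives estimates $\hat\psi$ such that
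\begin{equation}\label{eq-poly}
\E\sup_{\deg\psi\le r,\ \|\psi\|_\infty\le1}|\hat\psi-\mu_\beta(\psi)|\le Cn^{-s/(2s+\theta a+2br)}\le Cn^{-\nu_{2r}} .
\end{equation}

Now let $\psi$ range over a countable dense subset of the $1$-Lipschitz functions with $\psi(0)=0$. By Jackson's theorem, there are polynomials $\psi_j$ of degree at most $2^j$ with $\|\psi-\psi_j\|_\infty\le C2^{-j}$. Put $\psi_{-1}=0$ and $k=\max(-1,\lfloor\log_2p\rfloor-2)$. Estimate $\mu_\beta(\psi_j-\psi_{j-1})$ for $0\le j\le k$ by \eqref{eq-poly}. Since $\nu_r-\nu_{2r}\ge c/r$, the total expected error, uniformly in $\psi$, is at most
$$
C\sum_{j=0}^k2^{-j}n^{-\nu_{2^{j+1}}}\le C\int_{\nu_p}^\infty n^{-x}\,dx=\frac{Cn^{-\nu_p}}L .
$$

The remainder $\psi-\psi_k$ is bounded by $C/p$. Estimate its mean from the complete rows with $Y_i>y$, that is, by Lemma~\ref{lem-risk}(i) with $m=p$. The bias is at most $Cy^{-s}/p$. Write $\psi(x)=\psi(-1)+\int_{-1}^1\psi'(t)\one_{\{x>t\}}\,dt$ and expand $\psi_k$ in Chebyshev polynomials. Applying the lemma to each term bounds the expected supremum of the stochastic error by
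$$
p\,C^p\big(ny^{-\theta(a+bp)}\big)^{-1/2}\le p^{-1}(4C)^p\big(ny^{-\theta(a+bp)}\big)^{-1/2}.
$$
Balancing once more gives an error of at most $Cn^{-\nu_p}/p$.

Let $\hat T(\psi)$ be the sum of all these estimates. Choose $\hat\mu$ to minimize $\sup_\psi|\hat T(\psi)-\mu(\psi)|$ over a finite $(np)^{-1}$-net, for $W_1$, of the laws $\mu$ on $[-1,1]$. By Kantorovich duality,
$$
W_1(\hat\mu,\mu_\beta)\le2\sup_\psi|\hat T(\psi)-\mu_\beta(\psi)|+(np)^{-1},
$$
which proves the upper bound.

\emph{Lower bounds.} For $r\le p$, let the first $r$ coordinates of $\beta$ equal $r^{-1/2}$, let those of $Z$ lie in $\{0,r^{-1/2}\}$, and set all other coordinates to zero. Then $\|Z\|\le1$ and $\beta^\top Z=N/r$, where $N$ counts the non-zero coordinates. The distance from $\beta^\top Z$ to $(2/r)\mathbb Z$ is a $1$-Lipschitz function of $\beta^\top Z$, equal to $\{1-(-1)^N\}/(2r)$. In dimension $r$, it has $E_0=E_{r-1}=1/(2r)$, because $(-1)^N$ is orthogonal to $\V_{r-1}$ under the uniform law. Proposition~\ref{prop-low} and padding give a risk of at least $cn^{-\nu_r}/r$. The choice $r=\min(p,\lceil L\rceil)$ proves the first statement.

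For the second, take $r=\lceil\log(4n)/(b\log v_n)\rceil$, which is at most $p$ for large $n$. Consider two models in $\cP^0$ with independent rows and $Z$ independent of $Y$. Let $Z$ be uniform given that $N$ is even in one model, and uniform given that $N$ is odd in the other. The two targets are at $W_1$ distance at least $1/r$. The two laws of $Z$ have the same marginals on every proper subset of the first $r$ coordinates. The permitted data can thus be coupled to agree unless some row has $Y_i>v_n$ and these $r$ coordinates all observed. That event has probability at most $nv_n^{-br}\le1/4$. Le Cam's bound gives a risk of at least $1/(4r)$, as required.
\end{proof}

\end{document}
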